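# No Certifiable Dimension for Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A dimension characterizes learnability by supplying a witness of hardness for every unlearnable class. Lechner and Ben-David (2026) proved that distribution learning has no scale-sensitive dimension whose witnesses are finite subclasses. This leaves room for uncountable witnesses, such as priors or compact subclasses. We rule out every characterization of the form "there is a certificate that passes all Borel checks". For Borel learners over $[0,1]$, we show that it is $\mathbf\Sigma^1_2$-complete to tell classes that can be learned exactly from one sample from classes that force error $1$ at every sample size. This determines the logical complexity of distribution learnability exactly. We also extend the earlier theorem to witnesses of any fixed cardinality and non-measurable learners, and, separately, to finitely supported distributions.

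**Keywords:** distribution learning, scale-sensitive dimensions, certificates of hardness, descriptive set theory.

## 1. Introduction

This paper asks what a characterization of the learnable classes of probability distributions could look like, when error is measured in total variation distance. The classical characterizations of other tasks share one pattern: a class is unlearnable exactly when some object witnesses its hardness. The witnesses are shattered sets for classification (Blumer et al., 1989), fat-shattered sets for regression (Alon et al., 1997), and infinite trees for universal learning rates (Bousquet et al., 2021).

Lechner and Ben-David (2026) showed that finite subclasses cannot serve as witnesses for distribution learning, even if the dimension depends on the accuracy. They constructed an unlearnable class all of whose countable subclasses are learnable. The hardness of that class nevertheless has a simple witness, namely a prior that picks a random hyperplane. One could therefore still hope for a characterization through priors, compact subclasses, or some other infinite configuration.

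Our main result is that no such characterization exists for Borel learners. We allow the witness to be a point of any Polish space, and we allow its verification to consist of continuum many Borel checks. A condition of this form cannot even separate the classes that are learnable without error from one sample from those on which every learner fails completely.

### 1.1. Related Work

Impossibility theorems for dimensions began with Ben-David et al. (2017). Lechner and Ben-David (2024) excluded scale-invariant dimensions for distribution learning. Their scale-sensitive theorem (Lechner and Ben-David, 2026, Theorem 10) is the strongest previous result for this task that we know of. Hanneke et al. (2026) obtain related results, again for finite witnesses, for learning with multiple correct answers.

Our lower bound builds on work about Borel estimators. Blackwell (1980) proved that no Borel function identifies limits in probability. From his argument we borrow the device of letting small parts of a probability space take turns behaving generically. Mauldin, Preiss and von Weizsäcker (1983) gave statistical models that have perfect tests under every prior but no perfect Borel estimator. These results concern exact identification from one observation. We need to handle all sample sizes and all accuracies, as well as improper learners.

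The use of $\mathbf\Sigma^1_2$-completeness to exclude characterizations follows Todorčević and Vidnyánszky (2021), who studied Borel chromatic numbers. Two ideas in Section 6 are theirs: encoding trees by non-dominating sets, and diagonalizing to reach the second projective level. A recent note (arXiv:2612.21221) formulates this method for general tree-indexed problems, including problems with a gap. We prove the case we need directly. Our contribution is the class of distributions to which the method applies, together with its lower bound and its decoder.

### 1.2. Outline of our results

Section 3 defines certifiable properties and states the main result (Theorem 6). It follows from a construction that encodes any $\mathbf\Sigma^1_2$ set into learnability (Theorem 7). We also recover the theorem of Lechner and Ben-David (2026) and give a matching upper bound (Corollary 8).

Section 4 strengthens their theorem in two further directions. Theorem 9 allows evidence of any fixed cardinality and drops the measurability of learners. Theorem 10 uses only uniform distributions on finite sets.

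Section 5 constructs a class on which every learner fails. Section 6 shows that many of its subclasses can be learned from one sample, and derives Theorem 7. All theorems are proved in ZFC.

## 2. Setup

### 2.1. Distribution Learning

For a Polish space $\mathcal X$, let $\Delta(\mathcal X)$ be the Polish space of Borel probability measures on $\mathcal X$ with the weak topology. Let $\mathcal X^*=\bigcup_{m\ge1}\mathcal X^m$. A *learner* is a Borel map $\mathcal A:\mathcal X^*\to\Delta(\mathcal X)$, except in Theorem 9, where it may be any function.

**Definition 1 (learnability).** A class $\mathcal C\subseteq\Delta(\mathcal X)$ is *$\varepsilon$-weakly learnable* if for every $\delta>0$ there are $m$ and a learner $\mathcal A$ such that
$$\Pr_{S\sim p^m}[d_{\rm TV}(\mathcal A(S),p)>\varepsilon]\le\delta\quad\text{for all }p\in\mathcal C.$$
It is *PAC learnable* if this holds for every $\varepsilon>0$.

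**Definition 2 (the two extremes).** A class $\mathcal C$ is *perfectly learnable* if some learner satisfies $\Pr_{x\sim p}[\mathcal A(x)=p]=1$ for all $p\in\mathcal C$. A learner *fails completely* on $p$ if
$$\Pr_{S\sim p^m}[d_{\rm TV}(\mathcal A(S),p)=1]=1\quad\text{for every }m\ge1.$$
A class is *hopeless* if every learner fails completely on one of its members.

Write $\operatorname{ov}(q,p)=1-d_{\rm TV}(q,p)$ for the *overlap* of two distributions. It is jointly upper semicontinuous, because $d_{\rm TV}(q,p)$ is the supremum of $|\int f\,dq-\int f\,dp|$ over continuous $f:\mathcal X\to[0,1]$. Pairwise singular distributions $p_1,\dots,p_n$ are carried by disjoint sets $E_i$, and $\operatorname{ov}(q,p_i)\le q(E_i)$. Hence, for such distributions,
$$\sum_{i=1}^n\operatorname{ov}(q,p_i)\le1\quad\text{for every }q.\tag{1}$$

We construct classes over zero-dimensional Polish spaces. Such a space $\mathcal X$ embeds topologically into $[0,1]$, and $\Delta(\mathcal X)$ then embeds into $\Delta([0,1])$. A learner on $\mathcal X$ extends to $[0,1]$ by a default value. Conversely, pushing an output forward under a Borel retraction onto $\mathcal X$ does not increase its distance to any distribution on $\mathcal X$. So these classes may be regarded as classes over $[0,1]$.

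### 2.2. Descriptive Set Theory

An *analytic* set is a projection of a Borel set, and a *coanalytic* set is the complement of an analytic set. A $\mathbf\Sigma^1_2$ set is a projection of a coanalytic set. Thus it has the form $\{z:\exists w\,\forall u\,R(z,w,u)\}$ with $R$ Borel. Each of these three families is closed under Borel preimages, countable unions and countable intersections. We write $R_a$ for the section of $R$ at $a$.

Let $\mathrm{Tr}$ be the compact space of nonempty trees on $\mathbb N=\{0,1,\dots\}$. A tree is *ill-founded* if it has an infinite branch, and *well-founded* otherwise. We use the following facts from Kechris (1995).

- **(F1)** If $f$ is bounded and Borel, then $(a,\mu)\mapsto\int f(a,x)\,d\mu(x)$ is Borel (17.25). If $R$ is analytic, so is $\{(a,\mu,r):\mu(R_a)>r\}$ (29.26).
- **(F2)** Some $\mathbf\Sigma^1_2$ subset of $2^{\mathbb N}$ has a complement that is not $\mathbf\Sigma^1_2$ (§37).
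- **(F3)** For closed $F\subseteq2^{\mathbb N}\times\mathbb N^{\mathbb N}$ there is a continuous map $a\mapsto T_a\in\mathrm{Tr}$ such that $F_a$ is the set of branches of $T_a$. Every coanalytic subset of $2^{\mathbb N}$ equals $\{a:T_a\text{ is well-founded}\}$ for some such map (§25).
- **(F4)** There is a continuous $\Lambda:(2^{\mathbb N})^4\to\mathrm{Tr}$ such that every coanalytic subset of $(2^{\mathbb N})^3$ equals $\{v:\Lambda(a_0,v)\text{ is well-founded}\}$ for some $a_0$. This is (F3) applied to a universal set (26.1).
- **(F5)** For every Polish space $Z$ there are a coanalytic $K\subseteq2^{\mathbb N}$, an analytic $E^+\subseteq2^{\mathbb N}\times Z$ and a coanalytic $E^-\subseteq2^{\mathbb N}\times Z$ such that $E^+_c=E^-_c$ for $c\in K$, and these sections are exactly the Borel subsets of $Z$ (35.5).
- **(F6)** In an infinite two-player game of perfect information with countably many moves and a Borel winning condition, one player has a winning strategy (20.5; Martin, 1975).

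## 3. Certifiable dimension

We first recall the notion that we are going to relax.

**Definition 3 (scale-sensitive dimension; Lechner and Ben-David, 2026).** A *scale-sensitive dimension with slack factor $c$* assigns to each $\varepsilon\in(0,1)$ a countable set $W_\varepsilon$ of properties of classes, subject to three conditions.

1. A class with all the properties in $W_\varepsilon$ is not $\varepsilon$-weakly learnable.
2. Every other class is $c\varepsilon$-weakly learnable.
3. A class with a property in $W_\varepsilon$ has a finite subclass, its *evidence set*, all of whose superclasses have that property.

We replace the third condition by a condition on logical form.

**Definition 4 (certifiable property).** A property $H$ of classes over $[0,1]$ is *certifiable* if for every Borel set $\mathbf C\subseteq2^{\mathbb N}\times\Delta([0,1])$, the set $\{z:\mathbf C_z\text{ has }H\}$ is $\mathbf\Sigma^1_2$.

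This covers every property of the form "there is a certificate $w$ that passes every challenge $u$". Here $w$ and $u$ range over Polish spaces, and passing is a Borel test that may make countably many membership queries to the class. For example, the certificate can be any of the following, subject to any Borel or coanalytic requirement:

- a finite or infinite shattered configuration;
- a tree each of whose branches determines, in a Borel way, a member of the class;
- a compact subclass.

The certificate can also be a prior on the class, since $Q(\mathbf C_z)=1$ is a Borel condition on $(z,Q)$. Countable conjunctions and disjunctions of certifiable properties are certifiable. Monotonicity is not required.

We also weaken the first two conditions.

**Definition 5 (hardness criterion).** A *hardness criterion* is a property that holds for every hopeless class over $[0,1]$ and for no perfectly learnable one.

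If $\varepsilon$ and $c\varepsilon$ are less than $1$, conditions 1 and 2 make the conjunction of $W_\varepsilon$ a hardness criterion. The same holds with any function of $\varepsilon$ in place of $c\varepsilon$.

### 3.1. Distribution learning is not characterized by a certifiable dimension

**Theorem 6.** *No hardness criterion is certifiable. In particular, for any $\varepsilon,\varepsilon'\in(0,1)$, there is no countable set of certifiable properties such that the classes having all of them are not $\varepsilon$-weakly learnable and the remaining classes are $\varepsilon'$-weakly learnable.*

We derive this from the following construction.

**Theorem 7.** *For every $\mathbf\Sigma^1_2$ set $P\subseteq2^{\mathbb N}$ there is a $G_\delta$ set $\mathbf C\subseteq2^{\mathbb N}\times\Delta([0,1])$ with the following properties.*

1. *If $z\in P$, then $\mathbf C_z$ is perfectly learnable.*
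2. *If $z\notin P$, then $\mathbf C_z$ is hopeless.*
3. *For every $z$, the members of $\mathbf C_z$ are pairwise singular, and every prior on $\mathbf C_z$ is concentrated on a perfectly learnable subclass.*

**Proof of Theorem 6.** Take $P$ from (F2) and apply Theorem 7. For a hardness criterion $H$, the set $\{z:\mathbf C_z\text{ has }H\}$ is the complement of $P$, which is not $\mathbf\Sigma^1_2$. ∎

**Proof sketch of Theorem 7.** Each distribution is indexed by a branch $\theta$ of a countable tree. A sample has two independent parts. The *hint* is a sequence of unreliable guesses at initial segments of $\theta$, with unknown delays. The *checklist* is a random set of nodes that contains every initial segment of $\theta$ and is unlikely to contain any given deep node off $\theta$.

The checklist can test one guess per level, but it cannot pick the right node out of a long list. A learner that knows an upper bound on the delays at infinitely many levels can therefore recover $\theta$, even without knowing which levels these are. Without such a bound, every learner can be defeated. Finally, we restrict the delays so that a bound can be read off a branch of an auxiliary tree, and we arrange that these branches can be selected in a Borel way when $z\in P$. Sections 5 and 6 give the full proof.

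### 3.2. Implications

**Finite evidence.** Theorem 6 implies the theorem of Lechner and Ben-David (2026), although the properties in Definition 3 need not be definable. Let $H_0$ say that the class has two distinct members at distance less than $1$. This property is certifiable, and no perfectly learnable class has it.

Suppose that a scale-sensitive dimension existed, and fix $\varepsilon$ with $c\varepsilon<1$. The union of the evidence sets would give every hopeless class a countable subclass that is not $\varepsilon$-weakly learnable. Countable pairwise singular classes are perfectly learnable, so every hopeless class would have $H_0$. Then $H_0$ would be a certifiable hardness criterion.

**Priors.** By item 3 of Theorem 7, our hopeless classes have Bayes risk zero under every prior, already with one sample. Thus no lower bound obtained by averaging over a prior detects their hardness.

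**Other success criteria.** Theorem 6 applies to any notion of learnability that includes the perfectly learnable classes and excludes the hopeless ones. One example is learning with a sample size that depends on the target.

Another is $\alpha$-agnostic learning for $\alpha\ge2$, where the allowed error is $\alpha\cdot\mathrm{opt}+\varepsilon$ and $\mathrm{opt}$ is the distance from the data distribution to the class. This requirement is vacuous unless $\mathrm{opt}<(1-\varepsilon)/2$. In that case a perfect learner returns the unique nearest member with probability above $(1+\varepsilon)/2$, so a majority vote succeeds.

**Exact complexity.** The lower bound has a matching upper bound, proved in Section 6.3.

**Corollary 8.** *Fix $\varepsilon\in(0,1)$. As $\mathbf C$ ranges over the Borel subsets of $2^{\mathbb N}\times\Delta([0,1])$, the sets $\{z:\mathbf C_z\text{ is }\varepsilon\text{-weakly learnable}\}$ are exactly the $\mathbf\Sigma^1_2$ sets. The same holds for PAC learnability.*

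So the alternation "there is a learner such that for every target" in the definition of learnability can be neither removed nor reversed.

## 4. Large evidence sets, arbitrary learners and finite supports

Theorem 6 concerns Borel learners. The counterexample of Lechner and Ben-David (2026) also needs a measurability convention. The support of each of its members is null for all the others. Under the continuum hypothesis, one can list its members in order type $\omega_1$ and return the first whose support contains the sample point. This rule is almost surely exact.

Our next result needs no such convention. A learner may be any function, and "with probability at least $1-\delta$" means "on a measurable set of probability at least $1-\delta$".

**Theorem 9.** *For every infinite cardinal $\kappa$ there is a class over some measurable space such that*

1. *every subclass of size at most $\kappa$ is perfectly learnable;*
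2. *the class is not $\varepsilon$-weakly learnable for any $\varepsilon<1$, even by non-measurable learners.*

*For $\kappa=\aleph_0$ the domain can be $[0,1]$, and the learners in item 1 can be Borel.*

A union of $\kappa$ sets of size at most $\kappa$ has size at most $\kappa$. Hence, over general domains, no scale-sensitive dimension exists even with $\kappa$ properties per scale and evidence sets of size $\kappa$.

For Borel learners, continuous distributions are not needed to exclude Definition 3.

**Theorem 10.** *There is a class of uniform distributions on finite subsets of $[0,1]$ such that*

1. *every countable subclass has a learner that returns the target from $m$ samples with probability at least $1-e^{-m/18}$;*
2. *the class is not $\varepsilon$-weakly learnable for any $\varepsilon<1$.*

*Hence learning classes of such distributions has no scale-sensitive dimension, for any slack factor.*

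The proofs are in Appendices A and B.

## 5. A Lower Bound for Distribution Learning

### 5.1. The base class

A *$k$-table* is a matrix over $\mathbb N$ with rows indexed by $\{0,1\}^k$ and a finite, nonzero number of columns. Fix an injection $\#$ from the finite sequences of tables into $\mathbb N$. A *node of level $k$* is a sequence $t=(\tau_1,\dots,\tau_k)$, where $k\ge0$, each $\tau_j$ is a $j$-table, and
$$\text{in each column of }\tau_j\text{, at most }j\text{ entries differ from }\#(\tau_1,\dots,\tau_{j-1}).\tag{2}$$
We write $|t|=k$. The nodes form a countable tree $\mathbb T$ in which every node has infinitely many children.

Let $\Theta$ be the Polish space of infinite branches $\theta=(\tau_1,\tau_2,\dots)$. Write $\theta|k$ for the node of level $k$ on $\theta$, and $\ell_\theta(k)$ for the total number of columns of $\tau_1,\dots,\tau_k$.

**The hint.** For $\omega\in2^{\mathbb N}$, let $h_\theta(\omega)\in\mathbb N^{\mathbb N}$ be the concatenation of row $\omega|1$ of $\tau_1$, row $\omega|2$ of $\tau_2$, and so on. Positions are counted from $0$. Let $\mu_\theta$ be the law of $h_\theta(\omega)$ for uniformly random $\omega$.

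**The checklist.** Let $Y=\{0,1\}^{\mathbb T}$. Let $\nu_\theta$ be the product measure on $Y$ under which $y_t=1$ if $t$ lies on $\theta$, and $y_t$ is Bernoulli$(2^{-|t|})$ otherwise. The event "$y_{\theta|k}=1$ for all $k$" has probability $1$ under $\nu_\theta$ and $0$ under every other $\nu_{\theta'}$. So these measures are pairwise singular.

On $\mathcal X_0=\mathbb N^{\mathbb N}\times Y$, put
$$p_\theta=\mu_\theta\otimes\nu_\theta.$$
Each finite-dimensional marginal of $p_\theta$ is determined by a finite part of $\theta$, so $\theta\mapsto p_\theta$ is continuous. Its inverse is also continuous: the clopen event $y_t=1$ has probability $1$ if $t$ lies on $\theta$, and at most $1/2$ otherwise.

**Theorem 11.** *The class $\{p_\theta:\theta\in\Theta\}$ is hopeless.*

We first treat learners that see only checklists, and then use a game to handle the hints.

### 5.2. Learning from checklists

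A *Laver tree* is a subtree $W$ of $\mathbb T$, rooted at an arbitrary node, in which every node has infinitely many children. Let $[W]\subseteq\Theta$ be its set of branches. The next proof uses the standard second-moment bound for a planted signal (see Ingster and Suslina, 2003).

**Lemma 12.** *Let $m\ge1$, let $F:Y^m\to\Delta(Y)$ be Borel, and let $W$ be a Laver tree. Then some $\theta\in[W]$ satisfies*
$$\int\operatorname{ov}(F(\bar y),\nu_\theta)\,d\nu_\theta^m(\bar y)=0.$$

**Proof.** Let $k_0$ be the level of the root. Prune $W$ so that, for each $k>k_0$, every node of level $k-1$ has exactly $N_k=2^{km}4^k$ children. Now $[W]$ is compact. Draw $\theta\in[W]$ by successively choosing uniformly random children, and then draw $\bar y\sim\nu_\theta^m$. It suffices to show that $\mathbb E\operatorname{ov}(F(\bar y),\nu_\theta)=0$.

*Planting one node.* Level $j$ of $\bar y$ consists of $m$ bits for each node of level $j$. Let $\rho_j$ be the law under which all these bits are independent Bernoulli$(2^{-j})$. To *plant* a node $t$ of level $j$ is to set its $m$ bits to $1$. The resulting law has density
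$$f_t=2^{jm}\,\mathbf 1[\text{all }m\text{ bits of }t\text{ are }1]$$
with respect to $\rho_j$. Under $\rho_j$, the variables $f_t$ are independent, with mean $1$ and variance at most $2^{jm}$. By Cauchy–Schwarz, planting a uniformly chosen one of $N_j$ given nodes changes $\rho_j$ in total variation by at most
$$\sqrt{2^{jm}/N_j}=2^{-j}.\tag{3}$$

*Removing the deep levels.* Fix $k>k_0$, and let $M$ be the law of $(\theta|k,\bar y)$. For $n\ge k$, let $M_n$ be its law when only $\theta|0,\dots,\theta|n$ are planted and each level $j>n$ independently has law $\rho_j$. Conditioning on $\theta|(n-1)$ and using (3) gives
$$d_{\rm TV}(M_n,M_{n-1})\le2^{-n}\qquad(n>k).$$
The laws $M$ and $M_n$ agree on events that involve only $\theta|k$ and the levels up to $n$. As $n$ varies, these events form a generating algebra. Therefore $d_{\rm TV}(M,M_k)\le2^{-k}$.

*Guessing at level $k$.* For $t\in W$ of level $k$, put
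$$w_t(\bar y)=\max\{\operatorname{ov}(F(\bar y),\nu_{\theta'}):\theta'\in[W],\ \theta'|k=t\}.$$
By compactness, the maximum is attained and is upper semicontinuous in $F(\bar y)$. Thus $w_t$ is Borel. By (1), $\sum_tw_t\le1$.

Condition on $\theta|(k-1)=s$. Let $\lambda_s$ be the law of $\bar y$ when only $s$ and its ancestors are planted. Under $M_k$, the conditional expectation of $w_{\theta|k}$ is
$$\frac1{N_k}\sum_{t\in W\text{ child of }s}\int w_tf_t\,d\lambda_s\le\frac{2^{km}}{N_k}=4^{-k}.$$
Consequently
$$\mathbb E\operatorname{ov}(F(\bar y),\nu_\theta)\le\mathbb E_M\,w_{\theta|k}\le4^{-k}+2^{-k}.$$
Letting $k\to\infty$ proves the lemma. ∎

### 5.3. A game against the learner

Fix a learner $\mathcal A$ on $\mathcal X_0$. For $\bar x\in(\mathbb N^{\mathbb N})^m$, let $F_{\bar x}(\bar y)$ be the $Y$-marginal of $\mathcal A((x_1,y_1),\dots,(x_m,y_m))$. By (F1), the set
$$B_m=\Big\{(\bar x,\theta):\int\operatorname{ov}(F_{\bar x}(\bar y),\nu_\theta)\,d\nu_\theta^m(\bar y)>0\Big\}$$
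is Borel.

The game $G_m$ has rounds $i=0,1,\dots$, played as follows.

- Player I plays a node $t_i$ and a finite matrix $u_i$ over $\mathbb N$ with $m$ rows, possibly without columns.
- Player II appends at least one column to $u_i$, obtaining $v_i$, and names a finite set $Z_i$ of forbidden nodes.

The first move of Player I is unrestricted. Afterwards, $t_{i+1}$ must be a child of $t_i$ outside $Z_i$, and $u_{i+1}$ must extend $v_i$. A run determines a tuple $\bar x$, formed by the rows of $\bigcup_iu_i$, and a branch $\theta$ through all the $t_i$. Player II wins if $(\bar x,\theta)\notin B_m$.

This combines the Banach–Mazur game with the game for Laver trees of Goldstern et al. (1995); see also Miller (2012). The interleaving of runs in the next proof is a classical technique (compare Kechris, 1978).

**Lemma 13.** *Player II has a winning strategy in $G_m$.*

**Proof.** Otherwise, by (F6), Player I has a winning strategy $\sigma$. Enumerate $\mathbb N^{<\mathbb N}$ so that every sequence comes after its proper initial segments. In this order, we define finite plays $\pi_a$ that follow $\sigma$ and end with a move $(t_a,u_a)$ of Player I.

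The play $\pi_\emptyset$ is the opening move of $\sigma$. Suppose that the next sequence is $a=b^\frown i$. Let $u$ be the last matrix constructed so far. Inductively, it extends all earlier matrices, including $u_b$. Continue $\pi_b$ by letting Player II play $u$ with one extra column and forbid all nodes constructed so far. The reply of $\sigma$ is $(t_a,u_a)$.

The matrices $u_a$ form a chain whose union is a single tuple $\bar x$. The nodes $t_a$ are distinct, and $t_{b^\frown i}$ is a child of $t_b$. So they form a Laver tree $W$.

Each $\theta\in[W]$ corresponds to a sequence $\alpha\in\mathbb N^{\mathbb N}$. The plays $\pi_{\alpha|n}$ combine into a run that follows $\sigma$ and has outcome $(\bar x,\theta)$. Thus $(\bar x,\theta)\in B_m$ for every $\theta\in[W]$. This contradicts Lemma 12 for $F_{\bar x}$. ∎

### 5.4. Proof of Theorem 11

Fix a winning strategy $\sigma_m$ for Player II in each $G_m$. We build $\theta$ one table at a time.

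At step $k\ge1$, the node $\theta|(k-1)$ is known, and $\tau_k$ starts with no columns. The *current row* of $s\in\{0,1\}^k$ is the concatenation of row $s|j$ of $\tau_j$ for $j=1,\dots,k$, using the part of $\tau_k$ written so far.

We process, one after another, all tuples $\bar s=(s_1,\dots,s_m)$ of distinct strings in $\{0,1\}^k$ with $1\le m\le k$. Each tuple receives a finite play $\pi_{\bar s}$ of $G_m$ that follows $\sigma_m$ and ends with a move of Player II. At the end of step $k$ these plays will satisfy the following invariant:

> The last node played in $\pi_{\bar s}$ is $\theta|(k-1)$. Its last matrix is an initial segment of the current rows of $\bar s$. Its last forbidden set does not contain $\theta|k$.

To process $\bar s$, let $u$ be the matrix of its current rows, and let $\bar s'$ be its truncation to strings of length $k-1$. If $\bar s'$ was processed at step $k-1$, continue $\pi_{\bar s'}$ with the move $(\theta|(k-1),u)$ of Player I. This move is legal by the invariant. Otherwise, start a new play with that move.

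Let $(v,Z)$ be the reply of $\sigma_m$. Append the new columns of $v$ to rows $s_1,\dots,s_m$ of $\tau_k$. Fill the other entries of these columns with $\#(\theta|(k-1))$. Condition (2) holds because $m\le k$.

After all tuples have been processed, append some further columns whose entries all equal $\#(\theta|(k-1))$. Different numbers of columns give different nodes. We can therefore make $\theta|k$ avoid the finitely many nodes forbidden during this step. This establishes the invariant.

Now fix $m$ and distinct $\omega_1,\dots,\omega_m\in2^{\mathbb N}$. For all large $k$, the tuple $(\omega_1|k,\dots,\omega_m|k)$ is processed. The corresponding plays form a run that follows $\sigma_m$. Its outcome is $(\bar x,\theta)$ with $x_i=h_\theta(\omega_i)$, so $(\bar x,\theta)\notin B_m$.

Independent uniform $\omega_i$ are almost surely distinct, and taking marginals does not decrease overlap. Hence
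$$\int\operatorname{ov}(\mathcal A(S),p_\theta)\,dp_\theta^m(S)\le\iint\operatorname{ov}(F_{\bar x}(\bar y),\nu_\theta)\,d\nu_\theta^m(\bar y)\,d\mu_\theta^m(\bar x)=0.$$
This holds for every $m$, so $\mathcal A$ fails completely on $p_\theta$. ∎

## 6. Learnability of distribution classes is $\mathbf\Sigma^1_2$-complete

### 6.1. Perfectly learnable subclasses

**Lemma 14.** *There is a Borel map $D:\mathbb N^{\mathbb N}\times\mathcal X_0\to\Theta$ with the following property. If $\ell_\theta(k)\le g(k)$ for infinitely many $k$, then $D(g,x,y)=\theta$ for $p_\theta$-almost every $(x,y)$.*

**Proof.** If $x(g(k))=\#t$ for a node $t$ of level at least $k$, let $t_k$ be the initial segment of $t$ of level $k$. Call $t_k$ *accepted* if it is defined and $y_{t_k}=1$. If infinitely many nodes are accepted and all but finitely many of them form a chain, output the branch through that chain. Otherwise output a fixed branch. This map is Borel.

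The checklist is independent of the hint. Given $x$, a guess $t_k\ne\theta|k$ is therefore accepted with probability $2^{-k}$. By Borel–Cantelli, almost surely only finitely many wrong guesses are accepted.

If $g(k)\ge\ell_\theta(k)$, then position $g(k)$ belongs to a table $\tau_j$ with $j\ge k+1$. By (2),
$$\Pr[t_k=\theta|k]\ge1-j2^{-j}\ge1-(k+1)2^{-k-1}.$$
This applies to infinitely many $k$, and the bound tends to $1$. So almost surely infinitely many guesses are correct. Correct guesses are always accepted, and hence the output is almost surely $\theta$. ∎

For $T\in\mathrm{Tr}$, let $\Theta(T)$ consist of those $\theta$ such that, for every $j\in\mathbb N$, the tree
$$\{s\in T:s(i)\le\ell_\theta(i+j)\text{ for all }i<|s|\}\tag{4}$$
is finite.

**Lemma 15.** *The relation $\theta\in\Theta(T)$ is $G_\delta$. If $T$ is well-founded, then $\Theta(T)=\Theta$. If $\beta$ is a branch of $T$ and $g_\beta(k)=\max_{i\le k}\beta(i)$, then every $\theta\in\Theta(T)$ satisfies $\ell_\theta(k)\le g_\beta(k)$ for infinitely many $k$.*

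**Proof.** The tree (4) is finitely branching. It is finite exactly when one of its levels is empty, which is an open condition on $(T,\theta)$. This proves the first claim, and König's lemma gives the second.

For the third, fix $j$. Since (4) is finite, some $i$ has $\beta(i)>\ell_\theta(i+j)$. Then $k=i+j\ge j$ satisfies $g_\beta(k)>\ell_\theta(k)$. ∎

### 6.2. Coding sets and learners

The next lemma is a form of the tree representation of Shoenfield (1961).

**Lemma 16.** *For every $\mathbf\Sigma^1_2$ set $P\subseteq2^{\mathbb N}$ there is a continuous $\Psi:2^{\mathbb N}\times\mathrm{Tr}\to\mathrm{Tr}$ such that:*

*(a) if $L$ is ill-founded, so is $\Psi(z,L)$;*

*(b) if $z\notin P$ and $\Psi(z,L)$ is ill-founded, so is $L$;*

*(c) if $z\in P$, some Borel function of $L$ returns a branch of $\Psi(z,L)$ whenever one exists.*

**Proof.** We use the usual rank on a tree. A node has rank at least $\gamma$ if, for each $\gamma'<\gamma$, it has a child of rank at least $\gamma'$. Nodes on infinite branches have rank $\infty$, and all other nodes have countable rank. Let $\operatorname{rk}(L)$ be the rank of the root. By induction on countable $\gamma$, the set of trees in which a given node has rank at least $\gamma$ is Borel.

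A *homomorphism* $\varphi:R\to L$ between trees maps the root to the root, and children of $s$ to children of $\varphi(s)$. One exists if and only if $\operatorname{rk}(R)\le\operatorname{rk}(L)$. Indeed, homomorphisms do not decrease ranks. Conversely, one can greedily map each child $s'$ of $s$ to the first child of $\varphi(s)$ whose rank is at least that of $s'$.

By (F3), there is a continuous map $(z,w)\mapsto R(z,w)\in\mathrm{Tr}$ such that $z\in P$ exactly when $R(z,w)$ is well-founded for some $w\in2^{\mathbb N}$. The space of pairs $(w,\varphi)$, with $\varphi:\mathbb N^{<\mathbb N}\to\mathbb N^{<\mathbb N}$, is homeomorphic to $\mathbb N^{\mathbb N}$. The condition that $\varphi$ restricts to a homomorphism $R(z,w)\to L$ is closed in $(z,L,w,\varphi)$. So (F3) gives a continuous $\Psi$ such that the branches of $\Psi(z,L)$ are exactly these pairs. Thus
$$\Psi(z,L)\text{ is ill-founded}\iff\operatorname{rk}(L)\ge\min_w\operatorname{rk}(R(z,w)).$$

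This proves (a). If $z\notin P$, the minimum is $\infty$, which proves (b). If $z\in P$, the minimum is a countable ordinal $\gamma$, attained at some $w_0$. On the Borel set $\{L:\operatorname{rk}(L)\ge\gamma\}$, return $w_0$ and the greedy homomorphism, extended by a constant outside $R(z,w_0)$. Elsewhere return a default value. The greedy choices compare ranks only with fixed countable ordinals, so this function is Borel. ∎

**Lemma 17.** *For an uncountable Polish space $\mathcal X$, the learners can be listed as $(\mathcal A_c)_{c\in K}$, with $K\subseteq2^{\mathbb N}$ coanalytic, so that each of the following conditions on $(c,p)$ agrees with an analytic condition whenever $c\in K$:*

*(a) $\Pr_{S\sim p^m}[d_{\rm TV}(\mathcal A_c(S),p)>\varepsilon]>\delta$, for fixed $m,\varepsilon,\delta$;*

*(b) $\mathcal A_c$ fails completely on $p$.*

**Proof.** Apply (F5) to $\mathcal X^*\times\mathbb N$, and fix a Borel isomorphism $e:\Delta(\mathcal X)\to2^{\mathbb N}$. For $c\in K$, define $\mathcal A_c$ by
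$$e(\mathcal A_c(S))_n=1\iff(S,n)\in E_c^+.$$
These maps are exactly the learners. For $c\in K$, the equation $\mathcal A_c(S)=q$ is equivalent to the analytic condition
$$\forall n\ \big[e(q)_n=1\Rightarrow(c,S,n)\in E^+\big]\wedge\big[e(q)_n=0\Rightarrow(c,S,n)\notin E^-\big].$$
Add the condition $d_{\rm TV}(q,p)>\varepsilon$, project along $q$, and apply (F1). This gives (a). Condition (b) is the conjunction of (a) over all $m$ and all rational $\varepsilon,\delta\in(0,1)$. ∎

### 6.3. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** We work on the zero-dimensional space $\mathcal X=2^{\mathbb N}\times\mathcal X_0$. Put $p_{c,\theta}=\delta_c\otimes p_\theta$, so that every sample reveals $c$. Take $\Lambda$ from (F4), $\Psi$ from Lemma 16, and $(\mathcal A_c)_{c\in K}$ from Lemma 17.

*The construction.* We use the diagonal argument behind Kleene's recursion theorem. Consider the triples $(a,z,c)$ such that $c\in K$ and there is no $\theta\in\Theta(\Psi(z,\Lambda(a,a,z,c)))$ for which $\mathcal A_c$ fails completely on $p_{c,\theta}$. By Lemmas 15 and 17, they form a coanalytic set. Let $a_0$ be an index for it as in (F4), and put
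$$L_{z,c}=\Lambda(a_0,a_0,z,c),\qquad T_{z,c}=\Psi(z,L_{z,c}).$$
By the choice of $a_0$:

> $(\star)$ The tree $L_{z,c}$ is well-founded if and only if $c\in K$ and there is no $\theta\in\Theta(T_{z,c})$ for which $\mathcal A_c$ fails completely on $p_{c,\theta}$.

Define
$$\mathbf C_z=\{p_{c,\theta}:c\in2^{\mathbb N},\ \theta\in\Theta(T_{z,c})\}.$$
The triples $(z,c,\theta)$ with $\theta\in\Theta(T_{z,c})$ form a $G_\delta$ set, and $(z,c,\theta)\mapsto(z,p_{c,\theta})$ is a topological embedding. So $\mathbf C$ is Polish in its subspace topology. It is therefore $G_\delta$, also after the transfer to $[0,1]$.

*Every $T_{z,c}$ is ill-founded.* Suppose that $T_{z,c}$ is well-founded. Then $\Theta(T_{z,c})=\Theta$ by Lemma 15, and $L_{z,c}$ is well-founded by Lemma 16(a). By $(\star)$, $\mathcal A_c$ is a learner that does not fail completely on any $p_{c,\theta}$.

Form a learner on $\mathcal X_0$ by attaching $c$ to each sample point, running $\mathcal A_c$, and taking the $\mathcal X_0$-marginal. By Theorem 11, it fails completely on some $p_\theta$. Taking marginals does not increase distance, so $\mathcal A_c$ fails completely on $p_{c,\theta}$. This is a contradiction.

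*Item 1.* Let $z\in P$. By Lemma 16(c), there is a Borel map $c\mapsto\beta(c)$ that selects a branch of every $T_{z,c}$. By Lemmas 14 and 15, the learner
$$(c,x,y)\longmapsto p_{c,\,D(g_{\beta(c)},x,y)}$$
learns $\mathbf C_z$ perfectly.

*Item 2.* Let $z\notin P$. By Lemma 16(b), every $L_{z,c}$ is ill-founded. Each learner equals $\mathcal A_c$ for some $c\in K$, so by $(\star)$ it fails completely on a member of $\mathbf C_z$.

*Item 3.* The $p_{c,\theta}$ are pairwise singular, because the $\delta_c$ are and the $\nu_\theta$ are. A prior $Q$ on $\mathbf C_z$ is a law for $(c,\theta)$. Choose $g$ with $Q[\ell_\theta(k)>g(k)]\le2^{-k}$ for all $k$. By Borel–Cantelli, $Q$-almost every $\theta$ satisfies $\ell_\theta(k)\le g(k)$ for all large $k$. The corresponding subclass is perfectly learnable by Lemma 14. ∎

**Proof of Corollary 8.** Theorem 7 shows that every $\mathbf\Sigma^1_2$ set occurs. Conversely, fix a Borel set $\mathbf C$ and parameters $m,\varepsilon,\delta$. By Lemma 17(a), the condition
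$$\exists c\in K\ \ \forall p\in\mathbf C_z:\quad\Pr_{S\sim p^m}[d_{\rm TV}(\mathcal A_c(S),p)>\varepsilon]\le\delta$$
is $\mathbf\Sigma^1_2$ in $z$. Both notions of learnability are obtained from such conditions by countable unions and intersections. ∎

## Appendix A. Proof of Theorem 9

We need a probability space $(\Omega,\lambda)$ and a family $\mathcal F$ of pairwise disjoint, nonempty finite subsets of $\Omega$ with two properties.

(i) Every set of size at most $\kappa$ is measurable and null.

(ii) Every measurable subset of $\Omega^N$ of positive measure contains a tuple that lists an $N$-element member of $\mathcal F$.

For general $\kappa$, take $\Omega=\kappa^+$. The measurable sets are those of size at most $\kappa$, with measure $0$, and their complements. Let $\mathcal F$ have $\kappa^+$ members of each positive finite size. Every measurable subset of $\Omega^N$ contains or is disjoint from $(\Omega\setminus Z)^N$ for some $Z$ with $|Z|\le\kappa$, because the sets with this property form a $\sigma$-algebra containing the rectangles. This gives (ii).

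For $\kappa=\aleph_0$, we can instead take Lebesgue measure on $[0,1]$ and use a Bernstein-type recursion. List all Borel sets of positive measure, in all dimensions $N$, in order type $\mathfrak c=2^{\aleph_0}$. From each, choose a tuple of distinct, previously unused points. This can be done one coordinate at a time, keeping the remaining section of positive measure. By Fubini there are $\mathfrak c$ choices at each step, and fewer than $\mathfrak c$ points have been used.

On $\mathcal X=\Omega^{\mathbb N}$, consider the class of all distributions
$$p_{F_1,\dots,F_i}=U(F_1)\otimes\dots\otimes U(F_i)\otimes\lambda\otimes\lambda\otimes\cdots,$$
where $i\ge0$, each $F_j\in\mathcal F$, and $U(F)$ is uniform on $F$. When $\Omega=[0,1]$, this domain is Borel isomorphic to $[0,1]$.

*Item 1.* Given a subclass of size at most $\kappa$, let $Z$ be the union of the finite sets that occur in it. By (i), $Z$ is null. Read the coordinates of one sample until the first coordinate outside $Z$, using a default output if there is none. Almost surely, the earlier coordinates identify exactly $F_1,\dots,F_i$. For countable $Z$ this learner is Borel. The same argument shows that different sequences $(F_1,\dots,F_i)$ give singular distributions.

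*Item 2.* Fix $m$, a member $p=p_{F_1,\dots,F_i}$, a bounded measurable $f\ge0$ on $\mathcal X^m$, and $\eta>0$. We claim that some $p'=p_{F_1,\dots,F_i,F}$ satisfies
$$\int f\,d(p')^m\ge\int f\,dp^m-\eta.\tag{5}$$

This is a birthday argument. Under $p^m$, integrate $f$ over everything except coordinate $i+1$ of each sample point, obtaining $\phi:\Omega^m\to[0,\infty)$. On $\Omega^N$, put
$$\Phi(\omega_1,\dots,\omega_N)=N^{-m}\sum_{j_1,\dots,j_m=1}^N\phi(\omega_{j_1},\dots,\omega_{j_m}).$$
Each term with distinct indices has mean $\int f\,dp^m$, and these terms make up a fraction at least $1-m^2/N$ of all terms. So, for large $N$, we have $\Phi\ge\int f\,dp^m-\eta$ on a set of positive measure. Property (ii) supplies a tuple in this set that lists some $F\in\mathcal F$. At that tuple $\Phi=\int f\,d(p')^m$, which proves (5).

Suppose that an arbitrary function $\mathcal A$ achieves error at most $\varepsilon<1$ from $m$ samples with probability at least $1/2$ on every member. For each member $p$, choose a measurable set $E_p$ with $p^m(E_p)\ge1/2$ on which $\mathcal A$ achieves this error.

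Start from $p_0=\lambda^{\mathbb N}$. Given $p_0,\dots,p_i$, put $f_i=\sum_{j\le i}\mathbf 1_{E_{p_j}}$, and obtain $p_{i+1}$ from (5) with $p=p_i$, $f=f_i$ and $\eta=1/4$. Then
$$\int f_{i+1}\,dp_{i+1}^m\ge\int f_i\,dp_i^m+\tfrac14.$$
These integrals are unbounded. But the $p_j$ are pairwise singular, so (1) gives $f_i\le1/(1-\varepsilon)$ everywhere. This is a contradiction. ∎

## Appendix B. Proof of Theorem 10

We work over $\mathbb N^{\mathbb N}$. Fix an injective numbering $\#$ of the finite matrices over $\mathbb N$. For a matrix $\xi$, let $\xi|n$ consist of its columns $0,\dots,n-1$.

An *array* is a matrix $\xi$ with a finite number $N\ge1$ of distinct infinite rows such that, for every $n$, at least $2N/3$ entries of column $n$ equal $\#(\xi|n)$. Let $p_\xi$ be uniform on the rows of $\xi$. Our class consists of all the $p_\xi$.

*Item 1.* Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Say that a point $x$ *names* $\xi$ if
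$$\{n:x(n)=\#(\xi|n)\}\in\mathcal U.$$
Distinct arrays have different truncations for all large $n$, so a point names at most one array.

For a fixed array, the set of rows whose entry in column $n$ is $\#(\xi|n)$ takes finitely many values as $n$ varies. One value is taken on a set in $\mathcal U$. Hence at least two thirds of the rows name $\xi$.

Given countably many arrays, let $Z$ be the countable set of their rows. If the whole sample lies in $Z$ and a strict majority of its points name the same array $\xi$, output $p_\xi$. Otherwise output a default distribution. This learner is constant outside a countable set, so it is Borel. By Hoeffding's inequality it errs with probability at most $e^{-2m(1/6)^2}=e^{-m/18}$.

*Item 2.* We adapt the finite-extension arguments of Mycielski (1964) and Blackwell (1980). Fix a learner $\mathcal A$ and a sample size $m$. The set
$$G=\{(x_1,\dots,x_{m+1}):x_{m+1}\ne x_1,\ \mathcal A(x_1,\dots,x_m)(\{x_{m+1}\})=0\}$$
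is Borel, and its sections in the last coordinate are cocountable. By the Kuratowski–Ulam theorem, a Borel set with comeager sections is comeager (Kechris, 1995, 8.41). So $G\supseteq\bigcap_iO_i$ for some dense open sets $O_i$.

Take $N\ge3(m+1)$, and build a matrix with $N$ rows as follows. List all pairs consisting of an index $i$ and an ordered $(m+1)$-tuple of distinct row indices. For each pair in turn, extend the selected rows by at least one column, so that every infinite continuation of them lies in $O_i$. In each new column $n$, fill the other rows with $\#(\xi|n)$.

In the resulting matrix, every tuple of $m+1$ differently indexed rows lies in $G$. In particular the rows are distinct. Each column has at most $m+1\le N/3$ exceptional entries, so $\xi$ is an array.

With probability at least $1-m^2/N$, a sample $S\sim p_\xi^m$ has distinct points. In that case $\mathcal A(S)$ gives mass zero to the other $N-m$ rows, and therefore
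$$d_{\rm TV}(\mathcal A(S),p_\xi)\ge1-m/N.$$
Since $N$ can be arbitrarily large, the class is not $\varepsilon$-weakly learnable for any $\varepsilon<1$. ∎
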